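# The Exact Privacy of Network Shuffling at Finite Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In network shuffling, locally randomized reports take independent random walks on a graph before a server collects them. The protocol is known to be about as private as a trusted shuffler once the walks have mixed. We determine its privacy, including the leading constant, without waiting for them to mix.

For the transition matrix $P$ and $t$ rounds, put $\kappa_u=\sum_v P^t(u,v)^2/\sum_wP^t(w,v)$. Take any connected graph with $n$ users and maximum degree $\Delta$, let $\delta\le1/n$, and let $n$ and $t$ exceed a fixed power of $\Delta+\log(1/\delta)$. For $k$-ary randomized response with $k\ge3$, the smallest central privacy parameter of user $u$ is
$$(1+o(1))\,\sigma\sqrt{2\kappa_u\log(\sqrt{\kappa_u}/\delta)},$$
with an explicit constant $\sigma$. This is the privacy of a trusted shuffler serving $1/\kappa_u$ users. For other pure randomizers we prove upper and lower bounds of this form, with the two constants known from uniform shuffling. No spectral gap or symmetry is needed. A second result covers regular graphs of any degree shortly after their relaxation time.

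## 1 Introduction

Local differential privacy (LDP) lets users contribute data without trusting the collector, at a high cost in accuracy. A shuffler reduces this cost: uniformly permuting $n$ reports that are each $\varepsilon_0$-LDP gives a central guarantee of order $n^{-1/2}$ [3, 4, 5, 6]. The shuffler, however, must be trusted.

Liew et al. [1] replaced it by *network shuffling*. Each report is passed to a random neighbor for $t$ rounds, and its last holder gives it to the server. Their main result [1, Theorem 5.3] bounds the central parameter in terms of $\sum_v\pi(v)^2+(1-\alpha)^{2t}$, where $\pi$ is the stationary distribution and $\alpha$ is the spectral gap. Wu, Ohrimenko and Wirth [2] removed the dependence on $\pi$ and obtained the order of the uniform shuffling bound. Their argument needs all walks to be close to stationarity, and uses on the order of $\alpha^{-1}\log n$ rounds.

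On a planar grid this is about $n\log n$ rounds. It is therefore natural to ask how private the protocol is when it stops earlier. The difficulty is that the server sees how many reports each user holds. These counts are dependent, and they can reveal where a particular report went.

### 1.1 Our Contributions

We show that the answer is governed by
$$\kappa_u=\sum_v\frac{P^t(u,v)^2}{\lambda(v)},\qquad \lambda(v)=\sum_wP^t(w,v).\tag{1}$$
Here $\lambda(v)$ is the expected number of reports at $v$. Table 1 compares the results.

| Analysis | Setting | Central $\varepsilon$ |
|---|---|---|
| Liew et al. [1] | ergodic graphs (see Example 3.2) | $\tilde O\big((e^{\varepsilon_0}-1)e^{2\varepsilon_0}\sqrt{\sum_v\pi(v)^2+(1-\alpha)^{2t}}\big)$ |
| Wu et al. [2] | ergodic graphs, after mixing | $O\big((1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\log(1/\delta)/n}\big)$ |
| **Theorem 5.2** | connected graphs, $n,t\ge\mathrm{poly}(\Delta,\log(1/\delta))$ | upper **and lower** bounds $(\sigma_\pm+o(1))\sqrt{2\kappa_u\log(\sqrt{\kappa_u}/\delta)}$ |

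*Table 1. Leading terms of the guarantees for network shuffling. The constants $\sigma_\pm$ are defined in Section 2.2.*

- We bound the privacy curve from both sides by the tail of an explicit sum of independent variables (Theorem 5.1).
- We evaluate it on every connected graph of moderate degree, bipartite graphs included. For bounded degree and inverse-polynomial $\delta$, this covers all $t\ge\mathrm{polylog}(n)$, however slowly the graph mixes (Theorem 5.2).
- We treat regular graphs of arbitrary degree from $O(\alpha^{-1}\log\log(1/\delta))$ rounds onward (Theorems 5.1 and 5.3).

The polynomial thresholds in our proofs have large exponents, so the results should be read asymptotically. Section 3 shows that some threshold is necessary.

## 2 Preliminaries and Notations

**Terminology.** Users are the vertices of a connected undirected graph on a set $V$ of size $n$. Loops are allowed and count once toward the degree. Logarithms are natural, $x_+=\max(x,0)$, and $x=1\pm\gamma$ means $|x-1|\le\gamma$.

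### 2.1 Differential Privacy

For distributions $\mu,\mu'$, let
$$D_\varepsilon(\mu\|\mu')=\sum_s(\mu(s)-e^\varepsilon\mu'(s))_+ .$$
This quantity does not increase under post-processing. For a given protocol, let $\delta_u(\varepsilon)$ be the largest $D_\varepsilon$ between its outputs on two datasets that differ only at user $u$. Put
$$\varepsilon_u(\delta)=\min\{\varepsilon\ge0:\delta_u(\varepsilon)\le\delta\}.$$
The protocol is $(\varepsilon,\delta)$-DP exactly when $\varepsilon\ge\max_u\varepsilon_u(\delta)$.

All users apply one local randomizer $R$, whose input and output sets are finite and of any size. On input $a$ it outputs $o$ with probability $R_a(o)>0$. It is $\varepsilon_0$-LDP, meaning $R_a(o)\le e^{\varepsilon_0}R_{a'}(o)$. We assume that the $R_a$ are not all equal.

### 2.2 Privacy Amplification Techniques

Amplification by uniform shuffling was established in [3, 4], and its optimal order in [6]. We use the *privacy blanket* $\beta_*(o)=\min_bR_b(o)$ of Balle et al. [5]. For a positive measure $\beta$, define
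$$\sigma(a,a';\beta)^2=\sum_o\frac{(R_a(o)-R_{a'}(o))^2}{\beta(o)},$$
$$\sigma_+=\max_{a,a'}\sigma(a,a';\beta_*),\qquad \sigma_-=\max_{a,a',b}\sigma(a,a';R_b).$$
These are the reciprocals of the *shuffle indices* with which Takagi and Liew [7] bracket the privacy of uniform shuffling. For $k$-ary randomized response with $k\ge3$ they coincide:
$$\sigma_+^2=\sigma_-^2=\frac{2(e^{\varepsilon_0}-1)^2}{e^{\varepsilon_0}+k-1}.$$
In general $|R_a-R_{a'}|\le(e^{\varepsilon_0}-1)\beta_*$ and $\|R_a-R_{a'}\|_1\le2\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1}$, so
$$\sigma_+^2\le\bar\sigma^2:=\frac{2(e^{\varepsilon_0}-1)^2}{e^{\varepsilon_0}+1}.\tag{2}$$

In uniform shuffling, the target's report is equally likely to be in every position. In network shuffling its posterior location is a ratio of permanents, and estimating this ratio is our main task. McCullagh [9] and Han and Niles-Weed [10] estimate related permanents of doubly stochastic matrices. Anonymity on expanders against stronger adversaries is studied by Ando et al. [8]. That question is separate from finding the privacy curve.

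## 3 Shuffling Without Mixed Walks

### 3.1 Motivation: What the Counts Reveal

In the following examples the randomizer is fixed, $n\to\infty$, and $\delta\le1/n$.

**Example 3.1.** Take $k$ disjoint cliques of size $k$. Join a further user $u$ to one vertex, the *gate*, of each clique, and let $t=1$. Every $\lambda(v)$ is at least $1/2$, so $\kappa_w\le2/(k-1)$ for all $w$.

A clique can end with $k+1$ reports only by receiving that of $u$. With probability $(1-\frac1k)(1-\frac1{k-1})^{k-1}\to1/e$, some clique does so and its gate holds a single report. The server then knows that this report belongs to $u$. There is no amplification in the limit, although every $\kappa_w$ tends to zero.

**Example 3.2.** Attach a path $u-w-c$ to a vertex $c$ of a clique on $n-2$ vertices, and let $t=2\lceil\frac12\log_2n\rceil$. Then $P^t(u,u)\ge\frac12n^{-1/2}$.

By reversibility, the clique contributes at most $1/(n-3)$ to $\lambda(u)$. The report of $w$ can be at $u$ at an even time only after a step from $c$ to $w$, which has probability at most $t/(n-2)$. So on input $a$, user $u$ delivers the value $o$ with probability $(1+o(1))P^t(u,u)R_a(o)$. Again there is no amplification in the limit.

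Here $\sum_v\pi(v)^2=O(1/n)$. Also $\alpha=\Omega(1)$, since five steps from any vertex put mass $\Omega(1/n)$ on every clique vertex. The bound of [1, Theorem 5.3], with both failure parameters equal to $n^{-2}$, therefore tends to zero. Its finite-time part cannot hold on all graphs as stated, and we do not use it.

### 3.2 Threat Model and Assumptions

We keep the threat model of [1]. Users follow the protocol and do not collude, and intermediate traffic is hidden. The server knows the graph and sees every report together with its last holder.

## 4 The Protocol of Network Shuffling

### 4.1 Random Walks on Graphs

Let $d_v\le\Delta$ be the degrees and $P$ the transition matrix of simple random walk. It satisfies $d_xP^j(x,y)=d_yP^j(y,x)$, and its stationary distribution has $\pi(x)\ge n^{-2}$. If its eigenvalues are $1=\alpha_1\ge\dots\ge\alpha_n$, then $\alpha=1-\max(\alpha_2,|\alpha_n|)$.

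We often use the two-step chain $B=P^2$, whose eigenvalues lie in $[0,1]$. A *$B$-path* is a sequence of distinct vertices with $B(x_i,x_{i+1})>0$. Let $\mathrm{dist}_B$ be the corresponding distance, which may be infinite.

### 4.2 The Reporting Protocol

We analyze the "All" protocol of [1] without modification. Independently for each user $w$, a report $O_w$ is drawn from the randomizer and a last holder $V_w$ is drawn from $P^t(w,\cdot)$. The output is the multiset $\{(V_w,O_w)\}_{w\in V}$. The "Single" protocol of [1] is a post-processing of this output and inherits our upper bounds.

Define the share of user $w$ in the expected load of $v$, and its maximum, by
$$r_w(v)=P^t(w,v)/\lambda(v),\qquad \rho_w=\max_vr_w(v).$$
Then $\sum_wr_w(v)=1$ and $\kappa_u\le\rho_u$. Cauchy–Schwarz gives $\kappa_u\ge1/n$. By reversibility,
$$d_v/\Delta\le\sum_wP^j(w,v)\le d_v\qquad\text{for all }j\ge0.\tag{3}$$
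On a regular graph, $\lambda\equiv1$ and $\kappa_u=\sum_vP^t(u,v)^2$.

## 5 Privacy Analysis

### 5.1 Preparations

One parameter $M$ controls all errors. Throughout, $M$ exceeds a sufficiently large absolute constant, and
$$e^{\varepsilon_0}\le M,\qquad e^{-M}\le\delta\le1/n.$$
In particular $n\le e^M$. We consider two scenarios.

- **(A) General graphs:** $\Delta\le M$ and $n,t\ge M^{110}$.
- **(B) Regular graphs of any degree:** $n\ge M^{30}$ and $(1-\alpha)^t\le M^{-30}$.

Fix a user $u$ and inputs $a,a'$. Let $\beta$ be either $\beta_*$ or some $R_b$, and let $p\ge e^{-\varepsilon_0}$ be its total mass. Put $\phi=(R_a-R_{a'})/\beta$.

Let $(\xi_w)$ be i.i.d. and independent of the walks. With probability $p$, set $\xi_w=\phi(O)$ for $O\sim\beta/p$, and otherwise set $\xi_w=0$. Define
$$Z=\sum_wr_u(V_w)\,\xi_w,\qquad H_{a,a',\beta}(z)=\mathbb E(Z-z)_+ .$$
The summands are independent, centered, and bounded in absolute value by $(e^{\varepsilon_0}-1)\rho_u$. By (1),
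$$\operatorname{Var}Z=\sigma(a,a';\beta)^2\kappa_u .$$

Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use four classical results.

- **Markov's polynomial inequality.** A real polynomial $Q$ of degree at most $k$ satisfies $\max|Q'|\le(2k^2/m)\max|Q|$ on any interval of length $m$.
- **The Carne–Varopoulos bound** [11]. We have $B^t(x,y)\le2\sqrt{d_y/d_x}\,\exp(-\mathrm{dist}_B(x,y)^2/2t)$.
- **The BEST theorem** [12]. Take a directed multigraph with distinguishable edges, in which in-degree equals out-degree and is positive at every vertex. Prescribe the order of the edges leaving a root. The number of Euler tours from the root that respect this order is $\tau\prod_{x\ne\mathrm{root}}(\mathrm{outdeg}(x)-1)!$, where $\tau$ counts the spanning trees directed toward the root.
- **Kolmogorov's exponential bounds** [13, §5.2]. Let $Z$ be a sum of independent centered variables bounded by $b$, with variance at most $v^2$. For $0<\theta b\le1$, we have $\mathbb Ee^{\theta Z}\le e^{(1+\theta b)\theta^2v^2/2}$. If the variance equals $v^2$, $x\to\infty$ and $xb/v\to0$, then $\Pr[Z>xv]=e^{-(1+o(1))x^2/2}$.

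### 5.2 Finite-Time Privacy Guarantees

**Theorem 5.1 (Privacy curve).** *There are absolute constants $c_1,c_2>0$ such that, in either scenario, for every user $u$ and every $0\le\varepsilon\le1$,*
$$\delta_u(\varepsilon)\le2e^{\varepsilon_0}\max_{a,a'}H_{a,a',\beta_*}\big((1-\tfrac{c_1}M)(e^\varepsilon-1)\big)+e^{-c_2M^2},$$
$$\delta_u(\varepsilon)\ge\tfrac12\max_{a,a',b}H_{a,a',R_b}\big((1+\tfrac{c_1}M)(e^\varepsilon-1)\big)-e^{-c_2M^2}.$$

For $k$-ary randomized response with $k\ge3$, choosing $b\notin\{a,a'\}$ gives the same function $H$ in both lines.

**Proof sketch.** We show that, even after seeing all the counts, the server attributes a blanket report at $v$ to $u$ with probability $(1+O(1/M))\,r_u(v)/p$. A convexity argument turns this estimate into both bounds.

In scenario (A), we factor a walk of fixed length into a walk of geometric length followed by a common post-processing. For geometric lengths, the law of the edge counts has a product formula. This formula shows that the final counts hardly depend on which of two nearby users is left out. In scenario (B), we compare permanents by switching along alternating paths. Section 6 gives the full proof.

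### 5.3 General Graphs

**Theorem 5.2 (Main theorem).** *Assume scenario (A).*

*(i) For every $\varepsilon_0$-LDP randomizer and every user $u$,*
$$\varepsilon_u(\delta)\le\big(2+O(1/M)\big)(e^{\varepsilon_0}-1)\sqrt{\frac{\kappa_u\log(1/\delta)}{e^{\varepsilon_0}+1}} .$$

*(ii) For a fixed randomizer, as $M\to\infty$,*
$$\sigma_--o(1)\ \le\ \frac{\varepsilon_u(\delta)}{\sqrt{2\kappa_u\log(\sqrt{\kappa_u}/\delta)}}\ \le\ \sigma_++o(1),\tag{4}$$
*uniformly over the graph, $t$, $u$ and $\delta$. For $k$-ary randomized response with $k\ge3$, the two sides have the same limit.*

**Proof sketch.** In scenario (A), every summand of $Z$ is much smaller than $\sqrt{\kappa_u}$. Hence $H$ has a Gaussian tail throughout the relevant range.

**Interpretations.** Uniform shuffling of $N$ reports is one round on the complete graph with loops, where $\kappa_u=1/N$. So (4) says that user $u$ hides in a crowd of $1/\kappa_u$ users. On the two-dimensional torus with $t=o(n)$, for instance, $\kappa_u=P^{2t}(u,u)\sim1/(\pi t)$. There, $t$ rounds are worth a trusted shuffler for $\pi t$ users.

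When $\sigma_-=\sigma_+$, we also obtain a necessary and sufficient stopping rule. User $u$ asymptotically attains the privacy of shuffling all $n$ reports if and only if $n\kappa_u\to1$.

### 5.4 Regular Graphs

**Theorem 5.3 (Regular graphs of any degree).** *Assume scenario (B), fix the randomizer, and let $M\to\infty$. If $\rho_u^2\log(1/\delta)=o(\kappa_u)$, then (4) holds.*

Without the condition on $\rho_u$, Theorem 5.1 still describes the privacy curve, but the tail of $Z$ need not be Gaussian.

**Trade-off between privacy and communication.** On a regular graph, $\rho_u\le\frac1n+(1-\alpha)^t$ and $\kappa_u\le\frac1n+(1-\alpha)^{2t}$. Suppose that $\log(1/\delta)=n^{o(1)}$, fix $\eta>0$, and take $M=n^{1/60}$. Then $(\frac12+\eta)\alpha^{-1}\log n$ rounds give (4) with $\kappa_u\sim1/n$, which is the uniform shuffling bound with its leading constant.

## 6 Detailed Privacy Analysis

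Constants in $O(\cdot)$ are absolute. A quantity is *negligible* if it is at most $e^{-cM^2}$ for an absolute constant $c>0$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Since $M\le n\le e^M$, a fixed power of $n$ times a negligible quantity is negligible. We take union bounds of this size freely.

Fix $u$ and $p\in[1/M,1]$. The *crowd* $\mathcal C$ contains $u$, and contains each other user independently with probability $p$. Let $S$ be the multiset $\{V_z\}_{z\in\mathcal C}$, and let $S(v)$ be the multiplicity of $v$. For $v\in S$, put
$$q(v)=\Pr[V_u=v\mid\mathcal C,S]\,/\,S(v).$$
If the crowd's reports at each vertex are listed in random order, $q(v)$ is the posterior probability that a given report at $v$ belongs to $u$.

**Proposition 6.1.** *In either scenario there is a negligible $\nu$ such that, w.o.p., for all $z\in\mathcal C$,*
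$$|p\,q(V_z)-r_u(V_z)|\le O(1/M)\,r_u(V_z)+\nu .$$

Sections 6.1–6.4 prove this in scenario (A), and Section 6.5 proves it in scenario (B). Section 6.6 derives the theorems.

### 6.1 No Single Vertex Dominates

**Lemma 6.2.** *In scenario (A), $P^j(x,y)\le9M^{-30}$ for all $x,y$ and all $j\ge M^{64}$. For every user $w$, we have $\rho_w\le9M^{-30}$ and $\rho_w\le3M^{-14.5}\sqrt{\kappa_w}$.*

*Proof.* Put $f(y)=P^j(x,y)/d_y$, and use the inner product $\langle f,g\rangle=\sum_yd_yf(y)g(y)$. With $m_j=B^j(x,x)$, reversibility gives $\|f\|^2=m_j/d_x$ and $\langle f,Bf\rangle=m_{j+1}/d_x$.

The $m_j$ are the moments of a probability measure on $[0,1]$, and $m_j\ge\pi(x)\ge n^{-2}$. Hence $m_{j+1}/m_j\ge m_j^{1/j}\ge1-2M/j$, and
$$\sum_{\{y,y'\}}d_yB(y,y')\big(f(y)-f(y')\big)^2=\langle f,(I-B)f\rangle\le\frac{2M}j\|f\|^2 .$$
Every nonzero coefficient $d_yB(y,y')$ is at least $1/\Delta$.

A component of $B$ is either all of $V$ or one side of a bipartite graph, so it has at least $n/(\Delta+1)$ vertices. Given $y$, choose a $B$-connected set of $i=\lceil M^{31}\rceil$ vertices containing it. Some $y'$ in this set has $f(y')\le\|f\|/\sqrt i$. Cauchy–Schwarz along a path from $y$ to $y'$ inside the set gives
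$$f(y)\le\|f\|\Big(i^{-1/2}+\sqrt{2i\Delta M/j}\Big)\le3M^{-15.5}\|f\| .$$
Since $\|f\|^2\le\max f$, it follows that $\max f\le9M^{-31}$. This proves the first claim.

For $j=t$ and $x=w$, (3) gives $f\le r_w\le\Delta f$, and hence $\kappa_w\ge\|f\|^2$. The other claims follow. ∎

### 6.2 From a Fixed Length to a Geometric Length

In scenario (A), set
$$s=\min(\lfloor t/2\rfloor,n^2),\qquad T=s/M^{13},\qquad W=\frac1T\sum_{j\ge0}\Big(1-\frac1T\Big)^jB^j .$$
Thus $W$ is the endpoint kernel of a $B$-walk that stops with probability $1/T$ before each step. We have $M^{96}\le T\le n^2$. By Lemma 6.2, every entry of $W$ is at most $10M^{-30}$.

**Lemma 6.3.** *There is a stochastic matrix $K$ such that each row of $P^t-WK$ has negligible $\ell_1$ norm.*

*Proof.* Let $k=\lceil M^2\rceil$.

*Step 1: a derivative bound.* Let $g(j)=B^j(x,A)$ for a vertex $x$ and a set $A$. Let $h,m$ be integers with $2k^2\le m\le h/2$, and suppose that $g\le G$ on the integers of $[h,h+m]$. We claim that
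$$|g(j+1)-g(j)|\le4k^2G/m+4n2^{-k}\qquad(h\le j<h+m).\tag{5}$$

For $j\ge1$, the spectral expansion gives $g(j)=\sum_ic_i\omega_i^j$ with $\omega_i\in(0,1]$. By Cauchy–Schwarz, $\sum_i|c_i|\le\pi(x)^{-1/2}\le n$. So $g$ extends analytically to $\operatorname{Re}z>0$, where $|g|\le n$. By Cauchy's estimates, its Taylor polynomial $Q$ of degree $k$ at $h$ is within $n2^{-k}$ of $g$ on $[h,h+m]$.

As in Ehlich and Zeller [14], rounding to the nearest integer gives
$$\max|Q|\le G+n2^{-k}+\tfrac12\max|Q'|$$
on this interval. Markov's polynomial inequality and $m\ge2k^2$ then give $\max|Q'|\le(4k^2/m)(G+n2^{-k})$. This proves (5).

*Step 2: a rough comparison of nearby times.* This step resembles arguments for the zero–two law [15]. Put $h=\lfloor s/2k\rfloor$ and $m=\lfloor h/40k^2\rfloor$, so that $m\ge s/100k^3$.

Apply (5) with $G=1$ on an interval of length $\lfloor h/2\rfloor$. The increments are at most $10k^2/h$. So for $0\le j\le m$ and every $x$, the laws $B^{h+j}(x,\cdot)$ and $B^h(x,\cdot)$ are within $1/4$ in total variation.

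Run a $B$-walk from $x$ for $s+j$ steps, and mark $k$ consecutive windows of length $h+j$. Call a window *good* if its endpoints $y,y'$ satisfy $B^{h+j}(y,y')\le2B^h(y,y')$. Given the past, a window is bad with probability at most twice the total variation distance, hence at most $1/2$.

The probability that a specified window is good and the walk ends at $v$ is at most $2B^s(x,v)$. To see this, replace the factor $B^{h+j}$ for that window by $2B^h$. Therefore
$$B^{s+j}(x,v)\le2kB^s(x,v)+2^{-k}\qquad(0\le j\le m).$$

*Step 3: inversion.* Apply (5) on $[s,s+m]$ with $A=\{v\}$ and $G=2kB^s(x,v)+2^{-k}$. Since $8k^3/m\le800k^6/s\le1/T$, we obtain
$$|B^{s+1}(x,v)-B^s(x,v)|\le B^s(x,v)/T+6n2^{-k}.$$
The matrix
$$W^{-1}B^s=B^s+(T-1)(B^s-B^{s+1})$$
therefore has row sums one and entries at least $-6Tn2^{-k}$. Setting its negative entries to zero and normalizing changes each row negligibly. Multiply the result on the right by $P^{t-2s}$ to obtain $K$. ∎

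### 6.3 The Counts Hide Which User Is Missing

Call $\mathcal C$ *typical* if, for every $x$,
$$\sum_{w\in\mathcal C}r_w(x)=(1\pm1/M)p,\qquad\sum_{w\in\mathcal C}W(w,x)\ge\tfrac34M^{-2}.$$
Taken over all users, the first sum equals $1$, and the second lies in $[1/M,M]$ by (3). All terms are $O(M^{-30})$. By Hoeffding's inequality, $\mathcal C$ is typical w.o.p.

For $z\in\mathcal C$, let $\mu_z$ be the law of the multiset $\{V_y\}_{y\in\mathcal C\setminus\{z\}}$.

**Lemma 6.4.** *In scenario (A), let $\mathcal C$ be typical, and let $z,w\in\mathcal C$ satisfy $\mathrm{dist}_B(z,w)\le M\sqrt t$. Then $D_{1/M}(\mu_z\|\mu_w)$ is negligible.*

*Proof.* Assume $z\ne w$. Applying $K$ independently to every point of a multiset is a post-processing. By Lemma 6.3, we may therefore replace $P^t$ by $W$.

Represent stopping as a step to a sink $\partial$. The walks then have transition probabilities $\hat B(x,y)=(1-1/T)B(x,y)$ and $\hat B(x,\partial)=1/T$. Let $\Pr_z$ describe independent walks started from the users of $\mathcal C\setminus\{z\}$.

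Let $F(x,y)$ count the steps of all these walks from $x$ to $y\in V\cup\{\partial\}$. Let $F(x)=\sum_yF(x,y)$ count their visits to $x$. The multiset of endpoints is given by $F(\cdot,\partial)$.

*Step 1: the law of the counts.* Suppose that an array $F$ has $F(x)\ge1$ for all $x$ and satisfies the balance equations
$$F(x)=\mathbf 1[x\in\mathcal C\setminus\{z\}]+\sum_yF(y,x).$$
Add an edge from $\partial$ to each starting vertex, in a fixed order. Tuples of walks with counts $F$ correspond to Euler tours, up to relabeling parallel edges. The BEST theorem gives
$$\Pr\nolimits_z[F]=\tau(F)\prod_x(F(x)-1)!\prod_{x,y}\frac{\hat B(x,y)^{F(x,y)}}{F(x,y)!},\tag{6}$$
where $\tau(F)$ counts spanning trees directed toward $\partial$. This use of the BEST theorem for transition counts is classical [16].

Take a shortest $B$-path $z=x_0,\dots,x_l=w$. Its length satisfies $l\le\min(M\sqrt t,n)\le2M\sqrt s$. Let $F'$ be $F$ with one step added on each edge of this path. Then $F'$ is balanced for the starting set $\mathcal C\setminus\{w\}$. It has the same endpoints as $F$, and $\tau(F')\ge\tau(F)$.

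Write $b_i=\hat B(x_i,x_{i+1})\ge1/(2M^2)$. If $\Pr_z[F]>0$, then (6) yields
$$\frac{\Pr_z[F]}{\Pr_w[F']}\le\prod_{i<l}\frac{F(x_i,x_{i+1})+1}{b_iF(x_i)} .\tag{7}$$
We show that under $\Pr_z$ this product is at most $e^{1/M}$ w.o.p.

*Step 2: the visits concentrate.* Typicality gives
$$\bar F(x):=\mathbb EF(x)=T\sum_{y\in\mathcal C\setminus\{z\}}W(y,x)\ge\frac T{2M^2}.$$
Let $N$ be the number of visits of one walk to $x$. Given $N\ge1$, it is geometric with mean $g=TW(x,x)\le10TM^{-30}$. Hence $\mathbb EN^j\le j!\,g^{j-1}\mathbb EN$. Bernstein's inequality gives
$$\Pr\nolimits_z\big[|F(x)-\bar F(x)|>M^{-13}\bar F(x)\big]\le2\exp\Big(-\frac{M^{-26}\bar F(x)}{6g}\Big)\le2e^{-M^2/120}.$$
Let $\mathcal E$ be the event that no vertex has such a deviation. It holds w.o.p., and it implies $F(x)\ge1$ for all $x$.

*Step 3: the errors along the path cancel.* Put
$$c_i=\frac1{b_i\bar F(x_i)}\le\frac{4M^4}T,\qquad Y_i=c_i\big(F(x_i,x_{i+1})-b_iF(x_i)\big).$$
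Generate the walks one step at a time. A step from $x_i$ changes $Y_i$ by a conditionally centered amount whose range has length $c_i$, and it changes no other $Y_j$. By Hoeffding's lemma, for each index set $I$ and each real $\theta$,
$$\exp\Big(\theta\sum_{i\in I}Y_i-\frac{\theta^2}8\sum_{i\in I}c_i^2F(x_i)\Big),$$
evaluated on the counts so far, is a nonnegative supermartingale. Its final value has mean at most one.

On $\mathcal E$ we have $\sum_{i\in I}c_i^2F(x_i)\le16|I|M^6/T$. Optimizing $\theta$ gives
$$\Pr\nolimits_z\Big[\mathcal E\text{ and }\Big|\sum_{i\in I}Y_i\Big|>M^4\sqrt{|I|/T}\Big]\le2e^{-M^2/8}.$$
Use this for the whole path and for each single index. Since $\log x\le x-1$, the logarithm of the product in (7) is w.o.p. at most
$$\sum_{i<l}\frac{\bar F(x_i)}{F(x_i)}(Y_i+c_i)\le M^4\sqrt{\frac lT}+2M^{-13}\,\frac{lM^4}{\sqrt T}+\frac{8lM^4}T .$$
We have $l/\sqrt T\le2M^{7.5}$ and $\sqrt T\ge M^{48}$. So the right side is $O(M^{-1.5})$, which is at most $1/M$.

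Finally, $F\mapsto F'$ is injective and preserves the endpoints. Summing over arrays shows that, for every set $A$ of endpoint multisets, $\Pr_z[A]$ exceeds $e^{1/M}\Pr_w[A]$ by at most a negligible amount. ∎

### 6.4 Proof of Proposition 6.1 for General Graphs

Fix a typical $\mathcal C$ and a user $z\in\mathcal C$. The multiset $S_z=S-\{V_z\}$ has law $\mu_z$ and is independent of $V_z$. Put $L_w=\mu_w(S_z)/\mu_z(S_z)$, so that $\mathbb EL_w\le1$.

By Bayes' rule,
$$\Pr[V_w=v\mid S]=P^t(w,v)\,\mu_w(S-\{v\})/\Pr[S].$$
Summed over $w\in\mathcal C$, these probabilities give $S(v)$. Hence
$$q(V_z)=\frac{r_u(V_z)L_u}{\sum_{w\in\mathcal C}r_w(V_z)L_w}.\tag{8}$$

Call $w\in\mathcal C$ *near* if $\mathrm{dist}_B(z,w)\le M\sqrt t$, and *far* otherwise.

For any distributions $\mu,\mu'$, the event $\{\mu>e^{2/M}\mu'\}$ has probability at most $2M\,D_{1/M}(\mu\|\mu')$ under each of them. Applying Lemma 6.4 in both directions shows that, w.o.p., $|\log L_w|\le2/M$ for all near $w$.

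By (3) and reversibility, $r_w(v)\le\Delta P^t(v,w)$, so $\mathbb E\,r_w(V_z)\le\Delta B^t(z,w)$. Independence and the Carne–Varopoulos bound give
$$\mathbb E\sum_{w\text{ far}}r_w(V_z)(1+L_w)\le4n\Delta^{3/2}e^{-M^2/2}.$$
By Markov's inequality, this sum is negligible w.o.p.

Together with typicality, these estimates show that the denominator of (8) is $(1+O(1/M))p$. If $u$ is near, the numerator is $(1+O(1/M))r_u(V_z)$. If $u$ is far, both the numerator and $r_u(V_z)$ are negligible. A union bound over $z$ completes the proof. ∎

### 6.5 Proof of Proposition 6.1 for Regular Graphs

In scenario (B), $r_w(v)=P^t(w,v)\le2M^{-30}$. Also $\|P^t-J/n\|\le M^{-30}$, where $J$ is the all-ones matrix and the norm is spectral.

Index the points of $S$ by $\mathcal C$, and define $A(w,z)=P^t(w,V_z)/p$ for $w,z\in\mathcal C$. Put $\zeta=M^{-10}$ and $c=1/(pn)$.

For a fixed vertex, each of the sums $\sum_{w\in\mathcal C}P^t(w,v)/p$ and $\sum_{z\in\mathcal C}P^t(w,V_z)/p$ has independent terms in $[0,2M^{-29}]$ and mean $1+O(M^{-29})$. The same holds for $c|\mathcal C|$. Each $S(v)$ is a sum of independent indicators with total mean at most one. Chernoff bounds therefore give the following w.o.p.:

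- all row sums and column sums of $A$, and also $c|\mathcal C|$, are $1\pm\zeta$;
- every multiplicity $S(v)$ is at most $M^2$.

Assume both. Repeating columns at most $M^2$ times increases a spectral norm by a factor of at most $M$, so $\|A-cJ\|\le M^{-28}$.

*Step 1: weights of walks.* Let $U$ be $A$ with its rows permuted arbitrarily. Write $U=cJ+E$, so that $\|E\|\le M^{-28}$. Put $L=2\lceil M\rceil$ and $y_i=\mathbf 1^{\mathsf T}E^i$. Then
$$U^j=E^j+c\sum_{i=0}^{j-1}(U^{j-1-i}\mathbf 1)\,y_i .$$
For $i\le L$, the entries of $U^i\mathbf 1$ are $1+O(M\zeta)$. Moreover,
$$\|y_1\|_\infty\le2\zeta,\qquad y_{i+1}=y_iU-c(y_i\mathbf 1)\mathbf 1^{\mathsf T},\qquad|c\,y_i\mathbf 1|\le2\|E\|^i .$$
It follows that $\|y_i\|_\infty=O(\zeta)$ for $1\le i\le L$. For $j\ge M$, we have $\|E^j\|\le\zeta/n\le\zeta c$.

Thus, for $M\le j\le L$, every entry of $U^j$ is $(1+O(M^{-9}))c$. For $1\le j\le L$, every entry is at most $2M^{-29}(1+\zeta)^L\le M^{-28}$.

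Give a walk the product of its entries of $U$ as its weight. Among walks of length $L$ from $z'$ to $z\ne z'$, those that are at the same index at times $i<j$ have total weight at most
$$\max_xU^{j-i}(x,x)\cdot U^{L-j+i}(z',z)\le2cM^{-28}.$$
Indeed, both exponents are positive and one of them is at least $M$. Summing over $i<j$ shows that the self-avoiding walks have total weight $(1+O(M^{-9}))c$. This holds for every row permutation.

*Step 2: switching.* We use alternating paths, as in the study of permanents by Jerrum and Sinclair [17]. For a bijection $\psi$ from the points other than $z$ to the users of $\mathcal C\setminus\{u\}$, let $\mathrm{wt}(\psi)=\prod_iA(\psi(i),i)$. Let $X_z$ be the sum of these weights. By Bayes' rule,
$$q(V_z)=\frac{A(u,z)X_z}{\sum_{z'}A(u,z')X_{z'}}.$$

Given $\psi$ and a self-avoiding sequence $z'=i_0,\dots,i_L=z$, reassign point $i_{j+1}$ to the owner of $i_j$ for each $j<L$. This gives a bijection $\psi'$ that omits $z'$, and the reversed sequence undoes the change. Furthermore,
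$$\mathrm{wt}(\psi)\prod_{j<L}A(\psi(i_j),i_{j+1})=\mathrm{wt}(\psi')\prod_{j<L}A(\psi'(i_{j+1}),i_j).$$
Sum this identity over all bijections and sequences. Apply Step 1 to each side, completing each bijection to a row permutation by assigning its omitted point to $u$. We obtain $X_z=(1+O(M^{-9}))X_{z'}$.

Since row $u$ of $A$ sums to $1\pm\zeta$, it follows that $q(V_z)=(1+O(M^{-9}))A(u,z)$, as required. ∎

### 6.6 Proofs of the Theorems

**Proof of Theorem 5.1.** Consider datasets in which $u$ holds $a$ or $a'$. For the upper bound, the other inputs are arbitrary and $\beta=\beta_*$. For the lower bound, they all equal $b$ and $\beta=R_b$.

As in [5], each other user draws her report from $\beta/p$ with probability $p$, and otherwise from a residual distribution. Let $\mathcal C$ consist of $u$ and the users who take the first option. Reveal $\mathcal C$ and the pairs $(V_w,O_w)$ for $w\notin\mathcal C$. This can only increase $D_\varepsilon$. When $\beta=R_b$ we have $p=1$, and nothing is revealed.

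Given $\mathcal C$, the revealed pairs are independent of the rest and of the input of $u$. Given also $S=\{v_i\}$, on input $a$ the crowd's reports $(o_i)$ have density
$$p\sum_iq(v_i)R_a(o_i)/\beta(o_i)$$
with respect to i.i.d. draws from $\beta/p$. So the divergence after the revelation is
$$D=\mathbb E\Big(\sum_{z\in\mathcal C}p\,q(V_z)\phi(O_z')-(e^\varepsilon-1)Y\Big)_+,\qquad Y=\sum_{z\in\mathcal C}p\,q(V_z)\frac{R_{a'}(O'_z)}{\beta(O'_z)},$$
where the $O'_z$ are i.i.d. from $\beta/p$ and independent of $\mathcal C$ and the walks.

All integrands below are $O(nM)$, so events of negligible probability contribute negligibly. Condition on a crowd and positions satisfying Proposition 6.1. Then $\max q\le M^{-28}$ and $\sum_zq(V_z)=1$. Since $\mathbb EY=1$ and $R_{a'}/\beta\le M$, Hoeffding's inequality gives $Y=1\pm1/M$ w.o.p.

Choose $\gamma=O(1/M)$ with $\gamma\ge1/M$. At negligible cost, Proposition 6.1 lets us move each coefficient $p\,q(V_z)$ into the interval $(1\pm\gamma)r_u(V_z)$.

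The variables $\phi(O'_z)$ are independent and centered. For convex $g$, the expectation $\mathbb E\,g(\sum_zc_z\phi(O'_z))$ is nondecreasing in each $c_z\ge0$: it is convex in $c_z$, and by Jensen's inequality it is smallest at $c_z=0$. With $Z'=\sum_{z\in\mathcal C}r_u(V_z)\phi(O'_z)$, we conclude that, up to negligible terms,
$$\mathbb E\big((1-\gamma)Z'-(1+\gamma)(e^\varepsilon-1)\big)_+\le D\le\mathbb E\big((1+\gamma)Z'-(1-\gamma)(e^\varepsilon-1)\big)_+ .$$

The law of $Z'$ is that of $Z$ conditioned on $\xi_u$ taking its first option, an event of probability $p\ge e^{-\varepsilon_0}$. The right side is therefore at most $2e^{\varepsilon_0}H_{a,a',\beta}((1-2\gamma)(e^\varepsilon-1))$.

When $\beta=R_b$, the variable $Z'$ has the law of $Z$, and $D$ is the divergence of the actual outputs. The left side is then at least $\frac12H_{a,a',R_b}((1+3\gamma)(e^\varepsilon-1))$. ∎

**Proof of Theorems 5.2 and 5.3.** Put $b=(e^{\varepsilon_0}-1)\rho_u$, and let $v^2\ge\operatorname{Var}Z$. Use $y_+\le e^{\theta y}/\theta$ with $\theta=x/v$. Kolmogorov's first bound gives
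$$H(xv)\le\frac vx\exp\Big(-\Big(1-\frac{xb}v\Big)\frac{x^2}2\Big)\qquad(0<xb\le v).\tag{9}$$

For Theorem 5.2(i), take $v=\bar\sigma\sqrt{\kappa_u}$, which is allowed by (2), and take $x=\sqrt{2\log(1/\delta)}\le\sqrt{2M}$. Lemma 6.2 gives $b/v\le3M^{-14}$ and $v\le M^{-14}$. So (9) yields $H(xv)\le2v\delta$.

Choose $\varepsilon$ with $(1-c_1/M)(e^\varepsilon-1)=xv$. Then $\varepsilon\le1$, and Theorem 5.1 gives
$$\delta_u(\varepsilon)\le4Mv\delta+e^{-c_2M^2}\le\delta .$$
Since $\varepsilon\le(1+O(1/M))xv$, part (i) follows.

For (4), put $\Lambda=\log(\sqrt{\kappa_u}/\delta)$. Then $\frac12\log n\le\Lambda\le\log(1/\delta)\le M$, so $\Lambda\to\infty$. We also have $\rho_u^2\Lambda=o(\kappa_u)$. This follows from Lemma 6.2 in scenario (A), and it is the hypothesis of Theorem 5.3 in scenario (B).

Fix one of the finitely many triples $(a,a',\beta)$ with $\sigma=\sigma(a,a';\beta)>0$. The other triples have $H\equiv0$ on $[0,\infty)$. Let $v=\sigma\sqrt{\kappa_u}$. For $x$ of order $\sqrt\Lambda$, combine (9) with $H(xv)\ge v\Pr[Z>(x+1)v]$ and Kolmogorov's second bound. This gives
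$$H(xv)=v\,e^{-(1+o(1))x^2/2}.$$

Now take $\varepsilon=c\sqrt{2\kappa_u\Lambda}$ for a fixed $c>0$. Since $\kappa_u=O(M^{-30})$, we have $\varepsilon\to0$. So both arguments of $H$ in Theorem 5.1 are $(1+o(1))\varepsilon$, and at these arguments
$$H=\sqrt{\kappa_u}\,\exp\big(-(c^2/\sigma^2+o(1))\Lambda\big).$$
On the other hand, $\delta=\sqrt{\kappa_u}\,e^{-\Lambda}$ and $e^{-c_2M^2}=o(\delta)$. Hence $\delta_u(\varepsilon)/\delta\to0$ if $c>\sigma_+$, and $\delta_u(\varepsilon)/\delta\to\infty$ if $c<\sigma_-$. Because $\delta_u$ is nonincreasing, this proves (4). ∎

## 7 Conclusion

After a number of rounds polynomial in the maximum degree and in $\log(1/\delta)$, the topology of a large network affects a user's privacy only through $\kappa_u$, up to the gap between $\sigma_-$ and $\sigma_+$. For $k$-ary randomized response with $k\ge3$ there is no gap, and the privacy is determined to a factor $1+o(1)$.

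Three limitations remain. The exponents in scenarios (A) and (B) are far too large for numerical accounting. When $\sigma_-<\sigma_+$, as for binary randomized response, we only bracket the leading constant. Finally, short walks on irregular or poorly connected graphs lie outside both scenarios. Example 3.1 shows that a formula covering them must account for the information in the report counts.
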